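\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\slid}{\mathsf{SLID^{S}_{LC}}}
\newcommand{\dbs}{\mathcal{DBS}}
\newcommand{\ps}{\mathcal{PS}}
\newcommand{\rqspa}{\mathcal{RQSPA}}
\newcommand{\Abs}{\mathsf{Abs}}
\newcommand{\Ext}{\mathsf{Ext}}
\newcommand{\Walk}{\mathsf{Walk}}
\newcommand{\emp}{\mathtt{emp}}

\title{A Short Decidability Proof for Satisfiability in Linearly
Compositional Separation Logic with Set Data Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Decidability Proof for Separation Logic with Set Data}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Gao, Chen and Wu: satisfiability is
decidable for symbolic heaps over a linearly compositional inductive predicate
whose rule carries difference-bound set constraints. We keep the number of
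unfoldings as a variable and compare it with cardinalities of sets. One formula,
built from intervals, Boolean operations and translation, then replaces the case
analysis for transitive closures. Since it needs no universal quantification
over elements or sets, Parikh's theorem reduces it directly to Presburger
arithmetic. The resulting procedure runs in elementary time.
\end{abstract}

\section{Introduction}

Separation logic with inductive definitions (SLID) describes linked data
structures by recursive rules~\cite{Rey02}. Many specifications also concern the
contents of a structure. A sorting routine, for instance, should return an
ordered list holding the same set of values as its input. Such properties call
for predicates with set parameters, and it is natural to ask when their
satisfiability can be decided.

Gao, Chen and Wu~\cite{GCW} introduced for this purpose the logic $\slid$, in
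which a linearly compositional predicate relates the sets at successive cells by
difference-bound set constraints ($\dbs$). Their main theorem is that
satisfiability of $\slid$ is decidable. After abstracting the heap, their proof
has two long stages. The first saturates a $\dbs$ formula and expresses its
transitive closure in a quantified logic, $\rqspa$. It distinguishes four forms
of set equation, with subcases for emptiness and strictness, and has a further
construction for several set parameters. The second stage decides $\rqspa$. It
passes from $\Z$ to $\N$, separates out the arithmetic, translates the rest into
monadic second-order logic, and applies the B\"uchi--Elgot theorem to obtain a
Presburger automaton.

\smallskip
\noindent\emph{Main contributions.}
We prove the same theorem with both stages replaced by short arguments.

\emph{First}, we define the $n$-th power of a $\dbs$ relation, with $n$ a
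variable. A run governed by a set equation removes a set $L$ at the bottom and a
set $R$ at the top. Apart from its first and last steps, only the gaps and the
cardinalities of $L$ and $R$ matter. This gives a single formula,
(\ref{eq:power}) below, for all the cases of~\cite{GCW}, with no saturation.
Several set parameters are handled by using the same $n$ for all of them, which
also corrects the synchronisation formula of~\cite{GCW}
(Remark~\ref{rem:sync}).

\emph{Second}, we express bounds on the gaps of $L$ without quantifiers, by
means of the translates $L+1,L+2,\dots$. The value of a set term is then
determined by conditions on adjacent integers, and Parikh's theorem applies at
once. Neither $\rqspa$, nor the passage to $\N$, nor the B\"uchi--Elgot theorem
is needed, and we do not reprove the auxiliary results of~\cite{GCW} on
$\rqspa$. As a by-product, the nonelementary upper bound of~\cite{GCW} becomes
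elementary.

The main text relies on two classical results only: Parikh's theorem for finite
automata, and the decision procedure for Presburger arithmetic. The grammar of
$\dbs$ also permits formulae with no equation between the two sets. They are not
discussed in~\cite{GCW}, and we cover them in Appendix~\ref{app:unlinked}.
We take the set of locations to be infinite, and, like the abstraction
in~\cite{GCW}, we let the terms stored in cells impose no constraints of their
own (Remark~\ref{rem:stored}).

\smallskip
\noindent\emph{Related work.}
We begin with SLID. Linearly compositional predicates come from Gu, Chen and
Wu~\cite{GuCW16}, who treat arithmetic data constraints; Xu, Chen and
Wu~\cite{XuCW17} treat trees. Our heap abstraction is that
of~\cite{GuCW16,GCW}, with a counter in place of the explicit unfoldings. Three
further ideas are taken from~\cite{GCW}: a constraint that is monotone along a
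run need only be checked at its ends, the removed elements can be described by
their gaps, and an integer can be read off a word as a letter count.

Among logics for sets, Kuncak, Piskac and Suter~\cite{KPS10} combine
cardinalities with infima and suprema. Cristi\'a and Rossi~\cite{CR21} combine
them with intervals, which they use, as we do, to express minima and maxima. The
use of Parikh images to decide cardinality constraints in the presence of
successor is due to Klaedtke and Rue{\ss}~\cite{KR03}; see~\cite{HPR24} for a
far more expressive logic. Section~\ref{sec:count} is a particularly easy
instance of that method, and we claim no novelty for it.

For difference-bound relations on integers, Presburger definability of the
transitive closure is due to Comon and Jurski~\cite{CJ98}. Formulae with the
exponent as a variable are standard in that setting~\cite{BIL09,Kon16}, and
splitting off the first and last steps is also used in~\cite{Kon16}. The
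argument of our appendix is a version of the zigzag automata of Bozga, Iosif and
Lakhnech~\cite{BIL09}.

\section{Logics for sets}\label{sec:logic}

Integer variables $x,y,\dots$ range over $\Z$, and set variables $S,S',\dots$
over finite subsets of $\Z$. We write $c$ for an integer constant and $\bowtie$
for one of $=,\le,\ge$. The terms $\min$ and $\max$ are undefined on the empty
set, and a data atom containing an undefined term is false.

\begin{definition}[Data constraints \cite{GCW}]
A $\dbs$ formula is a conjunction of \emph{set atoms} $S=S'\cup T$ and
\emph{integer atoms} $u\bowtie v+c$. Here $S,S'$ are any set variables, $u,v$
are \emph{extremes}, that is, minima or maxima of set variables, and $T$ is a
possibly empty union of singletons of extremes.

A $\ps$ formula is a Boolean combination of linear comparisons of integer terms
and comparisons ($=,\subseteq,\supseteq,\subset,\supset$) of set terms, where
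\[
\begin{array}{l}
T_i::=c\mid x\mid \min(T_s)\mid\max(T_s),\\
T_s::=\emptyset\mid S\mid\{T_i\}\mid T_s\cup T_s\mid T_s\cap T_s\mid
T_s\setminus T_s .
\end{array}
\]
\end{definition}

Thus $\dbs$ is a fragment of $\ps$. We shall translate everything into the
following logic, in which all terms are defined.

\begin{definition}[Counting constraints]
Let $e,e'$ range over linear integer expressions, and consider the set terms
\[
T::=S\mid (e,e']\mid T\cup T\mid T\cap T\mid T\setminus T\mid T+1,
\]
where $(e,e']=\{z\in\Z\mid e<z\le e'\}$ and $T+1=\{z+1\mid z\in T\}$. A
\emph{counting constraint} is a formula $\theta(\vec x,|T_1|,\dots,|T_k|)$, where
$\theta$ is a Presburger formula and all variables in $T_1,\dots,T_k$ are free.
A relation is \emph{definable} if it is obtained from a counting constraint by
existentially quantifying some integer and set variables.
\end{definition}

Counting constraints are closed under Boolean connectives, and definable
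relations under $\wedge$, $\vee$ and $\exists$. All our proofs of definability
construct the defining formula. We write $\emptyset$ for $(0,0]$, $\{e\}$ for
$(e-1,e]$, and $T+j$ for $j$ successive translations. The inclusion
$T\subseteq T'$ is $|T\setminus T'|=0$, and it yields the other comparisons of
sets. The constraint
\[
\Ext(T,x,y)\ :=\ \{x\}\cup\{y\}\subseteq T\subseteq(x-1,y]
\]
says that $T$ is nonempty, with minimum $x$ and maximum $y$.

\begin{lemma}\label{lem:ps}
Every $\ps$ formula is definable.
\end{lemma}
\begin{proof}
Take an innermost term $\min(T)$ or $\max(T)$ and fresh variables $x,y$. Replace
each atom $a$ containing either term by
$T\ne\emptyset\wedge a[x/\min(T),y/\max(T)]$. Conjoin
$T=\emptyset\vee\Ext(T,x,y)$ to the whole formula, and quantify $x,y$
existentially. The result is equivalent to the original. Repeat, under the
quantifiers, until no $\min$ or $\max$ is left.\qed
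\end{proof}

\section{Linearly compositional SLID with set data constraints}
\label{sec:slid}

We recall the logic of~\cite{GCW}. A formula of $\slid[P]$ has the form
$\Pi\wedge\Delta\wedge a_1*\dots*a_m$. Here $\Pi$ is a conjunction of equalities
and disequalities between location variables, $\Delta$ is a $\ps$ formula, and
each $a_i$ is $\emp$, a points-to atom $E\mapsto(\rho)$, or a predicate atom
$P(E,\vec\alpha;F,\vec\beta;\vec\xi)$. The location variable $E$ is the
\emph{root} of the atom. The record $\rho$ assigns a location variable to each
location field and an integer term to each data field, and all records have the
same fields. The tuples $\vec\alpha$ and $\vec\beta$ consist of location and set
variables, and agree in length and types.

The predicate $P$ is \emph{linearly compositional}: it is defined by rules
\[
\begin{array}{ll}
R_0:\ & P(E,\vec\alpha;F,\vec\beta;\vec\xi)::=
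 E=F\wedge\vec\alpha=\vec\beta\wedge\emp,\\
R_1:\ & P(E,\vec\alpha;F,\vec\beta;\vec\xi)::=
 \exists\vec X\,\exists\vec S.\ \varphi\wedge E\mapsto(\rho)*
 P(Y,\vec\gamma;F,\vec\beta;\vec\xi),
\end{array}
\]
with location variables $\vec X$ and set variables $\vec S$, subject to six
conditions.
\begin{description}
\item[C1] Neither $\varphi$ nor $E\mapsto(\rho)$ mentions $F$ or $\vec\beta$.
\item[C2] $\varphi$ belongs to $\dbs$.
\item[C3] Each atom of $\varphi$ has its variables within one pair
$\{\alpha_k,\gamma_k\}$.
\item[C4] No variable is repeated within the recursive call, or within $\rho$.
\item[C5] $\vec\xi$ consists of location variables, and $\rho$ mentions every
location variable of $\vec\alpha$, $\vec\xi$ and $\vec X$.
\item[C6] $Y$ is in $\vec X$, and each entry of $\vec\gamma$ is $E$ or is in
$\vec X$ or $\vec S$.
\end{description}

Formulae are interpreted over an assignment and a heap, which is a finite
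partial map from an infinite set of locations to records of values. The atom
$\emp$ describes the empty heap, $E\mapsto(\rho)$ describes one cell with address
$E$ and contents $\rho$, and $*$ is disjoint union. A predicate atom holds if one
of its finite unfoldings does.

\begin{remark}\label{rem:stored}
The abstraction of~\cite{GCW} ignores the terms stored in data fields.
Accordingly, we let an undefined stored term leave its field unconstrained.
(Otherwise, storing $\min(S_1\cap S_2)$ in $R_1$ would impose a constraint that
{\bf C2} and {\bf C3} exclude.) If $R_1$ stores only constants and extremes, as
in all the examples of~\cite{GCW}, one may equally let an undefined term falsify
the points-to atom. It suffices to add $T_i=T_i$ to $\Delta$ for each term $T_i$
stored by the formula, and $u=u$ to $\varphi$ for each stored extreme $u$ of a
variable in $\vec\alpha$ or $\vec\gamma$.
\end{remark}

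\begin{example}\label{ex:plseg}
List segments holding consecutive integers~\cite{GCW} have the rule
\[
\begin{array}{l}
\mathit{plseg}(E,S;F,S'')::=\exists X,S'.\ S=S'\cup\{\min(S)\}\wedge
\min(S')=\min(S)+1\\
\qquad{}\wedge E\mapsto((\mathtt{next},X),(\mathtt{data},\min(S)))*
\mathit{plseg}(X,S';F,S'').
\end{array}
\]
\end{example}

\section{Satisfiability of $\slid[P]$}\label{sec:sat}

\begin{theorem}\label{thm:main}
Given a linearly compositional predicate $P$ and an $\slid[P]$ formula $\psi$,
as in Section~\ref{sec:slid}, one can decide in elementary time whether $\psi$
is satisfiable.
\end{theorem}

For a formula $\varphi(S,S')$, a \emph{run} of length $n\ge0$ is a sequence of
sets $A_0,\dots,A_n$ in which every \emph{step} $(A_t,A_{t+1})$ satisfies
$\varphi$. We write $\varphi^n(A,B)$ if there is such a run from $A$ to $B$. By
{\bf C2} and {\bf C3}, the data constraint of $R_1$ is a conjunction
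$\bigwedge_k\varphi_k(\alpha_k,\gamma_k)$ of (possibly empty) $\dbs$ formulae,
one for each set parameter. By {\bf C4}, at most one index $j$ has $\gamma_j=E$.
\emph{Conditions that mention $j$ are to be omitted if there is none.}

Let $\psi=\Pi\wedge\Delta\wedge a_1*\dots*a_m$, with the atoms $\emp$ deleted,
and identify locations with integers. For the atom $a_i$, with root $Z_i$, we
introduce variables $n_i$ for the number of its cells and $z_i$ for the address
of the last one. If $a_i$ is a points-to atom, let $\Abs(a_i)$ be
$n_i=1\wedge z_i=Z_i$. If $a_i=P(Z_i,\vec\mu;Z',\vec\nu;\vec\chi)$, let
$\Abs(a_i)$ be
\[
\begin{array}{l}
(n_i=0\wedge Z_i=Z'\wedge\vec\mu=\vec\nu)\ \vee\\[2pt]
\big(n_i\ge1\wedge(n_i=1\leftrightarrow z_i=Z_i)\wedge z_i=\nu_j\wedge
\bigwedge_k\varphi_k^{n_i}(\mu_k,\nu_k)\big).
\end{array}
\]
The abstraction $\Abs(\psi)$ is
\[
\Pi\wedge\Delta\wedge\bigwedge_i\Abs(a_i)\wedge
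\bigwedge_{i\ne i'}\big(n_i\ge1\wedge n_{i'}\ge1\rightarrow
\{Z_i,z_i\}\cap\{Z_{i'},z_{i'}\}=\emptyset\big).
\]

\begin{proposition}\label{prop:abs}
The formulae $\psi$ and $\Abs(\psi)$ are equisatisfiable.
\end{proposition}
\begin{proof}
Unfold $P(Z,\vec\mu;Z',\vec\nu;\vec\chi)$ by $n\ge1$ uses of $R_1$ followed by
$R_0$. Let $(E_t,\vec\alpha^t)$, for $0\le t\le n$, be the first group of
arguments in the successive calls. Then $(E_0,\vec\alpha^0)=(Z,\vec\mu)$, and
$R_0$ demands $(E_n,\vec\alpha^n)=(Z',\vec\nu)$. By {\bf C4} and {\bf C6}, the
entries of $(E_{t+1},\vec\alpha^{t+1})$ are distinct, freshly quantified
variables, except that $\alpha^{t+1}_j$ is $E_t$. So the only demand that $R_0$
makes on the addresses $E_0,\dots,E_{n-1}$ is $E_{n-1}=\nu_j$. The demands on
the sets amount to $\bigwedge_k\varphi_k^n(\mu_k,\nu_k)$, and the cells can
always be filled as $\rho$ prescribes. Hence, under a given assignment, this
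unfolding has a model with cells at $l_0,\dots,l_{n-1}$, in that order, iff
these addresses are distinct, $l_0=Z$, $l_{n-1}=\nu_j$, and
$\bigwedge_k\varphi_k^n(\mu_k,\nu_k)$ holds.

A model of $\psi$ therefore gives a solution of $\Abs(\psi)$. Conversely, given
a solution, place the first and last cells of each $a_i$ with $n_i\ge1$ at $Z_i$
and $z_i$, and all other cells at distinct fresh addresses. The resulting heaps
satisfy the respective atoms and are pairwise disjoint.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:ps} and Theorem~\ref{thm:power} below, $\Abs(\psi)$ is
definable. Dropping the existential quantifiers leaves a counting constraint
that is equisatisfiable with $\psi$. It is computed in exponential time, and
Theorem~\ref{thm:count} below decides it in elementary time.\qed
\end{proof}

\section{Powers of difference-bound set relations}\label{sec:power}

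\begin{theorem}\label{thm:power}
For every $\dbs$ formula $\varphi(S,S')$ in two set variables, the relation
$\varphi^n(A,B)$ between $n$, $A$ and $B$ is definable, by a formula computable
in exponential time (with constants in binary).
\end{theorem}

The cases $n=0$ and $n=1$ are $\ps$ formulae, so it suffices to treat $n\ge2$.
If $\varphi$ mentions no extreme, it is equivalent to $S=S'$ or to
$\mathtt{true}$, and $\varphi^n$ is $\varphi$. We therefore assume that it
mentions one. The \emph{inner} sets $A_1,\dots,A_{n-1}$ of a run are then
nonempty, since each serves both as $S$ and as $S'$.

In this section we suppose, as~\cite{GCW} does, that $\varphi$ contains an atom
$S=S'\cup T$ or $S'=S\cup T$; Appendix~\ref{app:unlinked} treats the remaining
formulae. Reversing runs if necessary, we may take the atom to be $S=S'\cup T$,
so that sets decrease along a run. Call an integer atom \emph{mixed} if it
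compares a minimum with a maximum. We first describe one step.

\begin{lemma}\label{lem:step}
One can compute intervals $I,J\subseteq\N$, possibly empty or unbounded, such
that nonempty sets $A,B$ satisfy $\varphi(A,B)$ iff they satisfy the mixed atoms
of $\varphi$ and
\begin{equation}\label{eq:step}
\begin{array}{c}
A=B\cup\{\min A,\max A\},\\[2pt]
\min B-\min A\in I,\qquad \max A-\max B\in J.
\end{array}
\end{equation}
\end{lemma}
\begin{proof}
The atom $S=S'\cup T$ implies the equation in~(\ref{eq:step}), because the
extremes of $B$ lie in $B$. Assume this equation, and put
$d=\min B-\min A\ge0$ and $d'=\max A-\max B\ge0$. It suffices to show that each
atom that is not mixed amounts to constant bounds on $d$ and $d'$. An atom
comparing two minima or two maxima is such a bound, or has a constant truth
value; falsity is the bound $d<0$.

Both sides of a set atom lie between $B$ and $A$. They can thus differ only at
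$\min A$, when $d>0$, and at $\max A$, when $d'>0$. If $d>0$, then $\min A$ is
outside $B$ and differs from the other three extremes. It then belongs to a side
exactly when $S$ or $\{\min(S)\}$ is one of the operands of that side. So,
depending only on the syntax of the atom, agreement at $\min A$ is either
automatic or equivalent to $d=0$. The same holds for $\max A$ and $d'$.\qed
\end{proof}

In Example~\ref{ex:plseg}, $I=\{1\}$ and $J=\{0\}$. An \emph{$I$-walk} of length
$m\ge0$ is a sequence of integers $x_0,\dots,x_m$ with $x_{t+1}-x_t\in I$ for all
$t<m$. Let $\Walk_I(L,m)$ say that $L$ is the set of values of such a walk.

\begin{lemma}\label{lem:walk}
For every interval $I\subseteq\N$, the relation $\Walk_I(L,m)$ is definable.
\end{lemma}
\begin{proof}
A walk lists the elements of $L$ in increasing order, and may repeat them iff
$0\in I$. So $\Walk_I(L,m)$ holds iff $L$ is nonempty, all gaps between
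neighbouring elements of $L$ lie in $I$, and $|L|\sim m+1$, where $\sim$ is
$\le$ if $0\in I$ and is $=$ otherwise. For $I=\{d\in\N\mid a\le d\le b\}$, this
says that there are $x,y$ with
\[
\Ext(L,x,y)\ \wedge\bigwedge_{0<i<a}L\cap(L+i)=\emptyset\ \wedge\
(x,y]\subseteq\bigcup_{0<i\le b}(L+i)\ \wedge\ |L|\sim m+1 .
\]
Indeed, the second conjunct says that all gaps are at least $a$. The third,
omitted if $b=\infty$, says that they are at most $b$.\qed
\end{proof}

\begin{proposition}\label{prop:power}
For $n\ge2$, the relation $\varphi^n(A,B)$ is equivalent to
\begin{equation}\label{eq:power}
\exists U,V,L,R.\left(
\begin{array}{l}
\varphi(A,U)\ \wedge\ \varphi(V,B)\ \wedge\ U=L\cup V\cup R\ \wedge\\
\max L=\min V\ \wedge\ \min R=\max V\ \wedge\\
\Walk_I(L,n-2)\ \wedge\ \Walk_J(R,n-2)
\end{array}\right).
\end{equation}
\end{proposition}
\begin{proof}
Given a run $A_0,\dots,A_n$, take $U=A_1$ and $V=A_{n-1}$, and let $L$ and $R$
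consist of the minima and the maxima of the inner sets. The $n-2$ steps between
inner sets satisfy~(\ref{eq:step}). Hence $U=L\cup V\cup R$, the minima form an
$I$-walk ending at $\min V$, and the maxima, read backwards, form a $J$-walk
starting at $\max V$.

Conversely, assume~(\ref{eq:power}). Write the two walks as
$\ell_1\le\dots\le\ell_{n-1}=\min V$ and $\max V=r_{n-1}\le\dots\le r_1$. Put
$A_0=A$, $A_n=B$, and
\[
A_t=\{\ell_t,\dots,\ell_{n-1}\}\cup V\cup\{r_{n-1},\dots,r_t\}
\qquad(1\le t\le n-1).
\]
Then $A_1=U$ and $A_{n-1}=V$, so the first and last steps satisfy $\varphi$. The
other steps satisfy~(\ref{eq:step}), as $\min A_t=\ell_t$ and $\max A_t=r_t$.

It remains to check the mixed atoms. Each confines a quantity
$\max(X)-\min(Y)$, with $X,Y\in\{S,S'\}$, to an interval. This quantity is
defined at the last step. Since $A_0\supseteq\dots\supseteq A_n$, it is defined
at every step and never increases. It lies in the interval at the first and last
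steps, and therefore at all steps.\qed
\end{proof}

By Lemmas~\ref{lem:ps} and~\ref{lem:walk}, formula~(\ref{eq:power}) is
definable, and the size of its definition is polynomial in that of $\varphi$ and
the values of its constants. Together with Appendix~\ref{app:unlinked}, this
proves Theorem~\ref{thm:power}.

\begin{remark}\label{rem:sync}
Let two set parameters both obey $S=S'\cup\{\min(S)\}\wedge\min(S)\le\min(S')-1$.
No run leads from $(\{0,1,2\},\{0,2\})$ to $(\{2\},\{2\})$, because the first
component needs exactly two steps and the second exactly one. The formula
in~\cite[Appendix~C.4]{GCW} accepts this pair. It synchronises the components
only through their extremes, which here coincide. The cardinality constraint in
Lemma~\ref{lem:walk} supplies the missing condition.
\end{remark}

\section{Satisfiability of counting constraints}\label{sec:count}

We use two classical facts. First, for a finite automaton, the set of vectors of
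letter counts of its accepted words is defined by a Presburger formula
computable in polynomial time (Parikh's theorem~\cite{Par66}, in the form
of~\cite{SSMH04}). Second, Presburger arithmetic is decidable in elementary
time~\cite{Opp78}.

\begin{theorem}\label{thm:count}
Satisfiability of counting constraints is decidable in elementary time.
\end{theorem}
\begin{proof}
Consider $\theta(\vec x,|T_1|,\dots,|T_k|)$, where $\vec x$ lists all the free
integer variables. Let $\mathcal T$ consist of the set subterms of
$T_1,\dots,T_k$, and $\mathcal E$ of the endpoints of the intervals among them.
Call a nonempty word $w=w_1\cdots w_N$ of subsets of
$\mathcal T\cup\mathcal E$ \emph{consistent} if the following hold for all
members of $\mathcal T\cup\mathcal E$ of the forms shown.
\begin{enumerate}
\item Neither $w_1$ nor $w_N$ contains a member of $\mathcal T$.
\item For $i<N$: $e\in w_{i+1}$ implies $e\in w_i$, and $T+1\in w_{i+1}$ iff
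$T\in w_i$.
\item For $i\le N$: $(e,e']\in w_i$ iff $e\notin w_i$ and $e'\in w_i$;
$T\cup T'\in w_i$ iff $T\in w_i$ or $T'\in w_i$; and correspondingly for $\cap$
and $\setminus$.
\end{enumerate}
An automaton that remembers the previous letter recognises the consistent words.
Write $\#u$ for the number of positions of $w$ that contain $u$. We claim that
the constraint is satisfiable iff there are integers $\vec x,o$ and a consistent
word such that
\begin{equation}\label{eq:parikh}
\theta(\vec x,\#T_1,\dots,\#T_k)\ \wedge\ \bigwedge_{e\in\mathcal E}e=o+\#e .
\end{equation}
Each $\#u$ is a sum of letter counts, so Parikh's theorem turns this condition
into a Presburger sentence of exponential size. The claim thus proves the
theorem.

Given a solution of the constraint, choose $o$ and $N\ge1$ so that all endpoints
and all elements of the terms lie strictly between $o+1$ and $o+N$. Let $w_i$
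consist of the terms $T$ with $o+i\in T$ and the endpoints $e$ with $o+i\le e$.
This word is consistent and satisfies~(\ref{eq:parikh}).

Conversely, given~(\ref{eq:parikh}), interpret each set variable $S$ as
$\{o+i\mid S\in w_i\}$. Every endpoint satisfies $o\le e\le o+N$, and by
condition~2, $e\in w_i$ iff $o+i\le e$. By induction on terms, every
$T\in\mathcal T$ now has the value $\{o+i\mid T\in w_i\}$. Intervals and Boolean
operations use condition~3. Translation uses condition~2, and condition~1 at the
two ends. Hence $|T|=\#T$, and the constraint holds.\qed
\end{proof}

\section{Conclusion}

We have reduced satisfiability of $\slid$ to Presburger arithmetic by counting
unfoldings and describing gaps through translates. The reduction gives an
elementary upper bound, which we have not tried to optimise. We have addressed
neither the exact complexity nor the entailment problem.

\appendix

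\section{Formulae with no equation between the two sets}\label{app:unlinked}

We prove Theorem~\ref{thm:power} when every set atom of $\varphi$ has the form
$X=X\cup T$, that is, $T\subseteq X$, with $X\in\{S,S'\}$. This includes the
case in which there is no set atom. As before, $n\ge2$ and the inner sets of a
run are nonempty.

Replacing each inner set $A_t$ by the interval $[\min A_t,\max A_t]$ preserves
all extremes and all such inclusions, so it gives another run. On nonempty
intervals $[\ell,r]$ and $[\ell',r']$, the formula $\varphi$ is a conjunction
$D(\ell,r;\ell',r')$ of inequalities $u-v\le c$, among which we include
$\ell\le r$ and $\ell'\le r'$. Thus $\varphi^n(A,B)$ holds iff there are
$p\le q$ and $p'\le q'$ with
\[
\varphi(A,[p,q])\ \wedge\ D^{n-2}(p,q;p',q')\ \wedge\ \varphi([p',q'],B).
\]
The outer conjuncts are definable by Lemma~\ref{lem:ps}. The following known
fact~\cite{BIL09} finishes the proof.

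\begin{lemma}
The relation $D^m(p,q;p',q')$, with $m\ge0$ a variable, is defined by a
Presburger formula computable in exponential time.
\end{lemma}
\begin{proof}
The relation asserts the solvability of a system in unknowns $\ell_t,r_t$
($0\le t\le m$) that consists of $m+2$ blocks. Block $0$ says
$(\ell_0,r_0)=(p,q)$. Block $t$, for $1\le t\le m$, is
$D(\ell_{t-1},r_{t-1};\ell_t,r_t)$. Block $m+1$ says $(\ell_m,r_m)=(p',q')$.
Write all blocks as inequalities $u-v\le c$, where $u,v$ are unknowns or $0$,
and $c$ is a constant or one of $\pm p,\pm q,\pm p',\pm q'$.

Such a system has no integer solution iff the graph with an edge $v\to u$ of
weight $c$ for each inequality has a negative cycle~\cite[Section~24.4]{CLRS}.
Equivalently, in some subset of the inequalities the left sides cancel and the
right sides have negative sum. Indeed, a simple negative cycle is such a subset,
and any such subset refutes the system.

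Encode a subset as a word $w_0\cdots w_{m+1}$, where $w_t$ lists the
inequalities chosen from block $t$. Since $\ell_t$ and $r_t$ occur only in
blocks $t$ and $t+1$, cancellation is a condition on adjacent letters. For each
of the finitely many choices of $w_0$ and $w_{m+1}$, the words
$w_1\cdots w_m$ that give cancellation therefore form a regular language, whose
letters are sets of conjuncts of $D$. Both $m$ and the sum of the right sides
are linear in the letter counts and $p,q,p',q'$. By Parikh's theorem,
unsolvability is expressed by a Presburger formula of exponential size in
$m,p,q,p',q'$. Its negation defines $D^m$.\qed
\end{proof}

\end{document}
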